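\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ABS}{A_{\mathrm{BS}}}
\newcommand{\AMS}{A_{\mathrm{MS}}}

\begin{document}

\title{Millimeter Wave Channel Estimation at the Degrees-of-Freedom Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many beam pairs are needed to recover a millimeter wave (mmWave) channel with $L$ scattering clusters, each occupying at most $p$ angular bins at either end of the link. Li, Fang, Li and Wang proved that $p^{5/4}L^{9/4}$ pairs suffice, and nested sensing methods need $pL^2$, both up to logarithms. We show that $(2+\epsilon)pL+O_\epsilon(L^2)$ nonadaptive pairs suffice for the same channels, whereas $2pL-L$ are necessary. The decoding time is polynomial in the array size $N$ times $2^{O_\epsilon(L)}$, hence polynomial when $L=O(\log N)$. We remove the exponential factor in two cases. For Rayleigh gains on arbitrarily overlapping supports of comparable sizes, $(2+\epsilon)pL$ pairs suffice for $L$ up to a fixed power of $p$. For arbitrary gains on contiguous supports, $2pL+L^2$ phase-only pairs suffice. In the contiguous case we also prove a uniform, noise-robust guarantee for a convex program with $O(L(p+\log N))$ phase-only pairs.
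\end{abstract}

\section{Introduction}
A mmWave link relies on large antenna arrays, which are often driven by a single radio frequency (RF) chain. Each training symbol then reveals only one number about the channel matrix. Short training is possible only if the estimator uses the structure of the channel.

Li, Fang, Li and Wang \cite{Li} observed that clusters with angular spreads make the beam space channel both sparse and low-rank. With $L$ clusters of spread $p$, it is a sum of $L$ outer products of $p$-sparse vectors. Their method first completes a compressed low-rank matrix and then performs sparse recovery. Its codebooks must resolve all $pL$ occupied bins at once, and matrix completion costs a further factor $L$. The training length is therefore at least quadratic in $L$, although the channel has fewer than $2pL$ free parameters.

In this paper we close this gap, including the leading constant when $L=o(p)$. We exchange the order of the two stages. From a short sketch, the receiver finds linear combinations of its observations that involve little more than $p$ bins each. Sparse recovery is applied only to these combinations, and the low-rank stage becomes a matrix identity. For arbitrary gains the combinations are found by a random search whose cost is exponential only in $L$. For Rayleigh gains they are found in polynomial time from the approximate symmetries of a fourth-moment matrix.

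Section \ref{sec:system} gives the measurement model and reviews earlier guarantees, and Section \ref{sec:channel} defines the channel classes. Section \ref{sec:scheme} presents the scheme, its analysis and a result for noisy observations. Section \ref{sec:conclusion} concludes the paper.

\section{System Model and Prior Work}\label{sec:system}
A base station (BS) and a mobile station (MS) have one RF chain each. With combiner $z(t)$ and beamformer $f(t)$, the receiver observes
\begin{equation}\label{model}
y(t)=z^H(t)Hf(t)+w(t),\qquad t=1,\dots,T.
\end{equation}
The beams may be random, but they are drawn in advance and independently of $H$. The noise $w(t)$ is zero except in Section \ref{sec:noise}. The beam space channel $H_v\in\C^{N_1\times N_2}$ is defined by
\[
H=\ABS H_v\AMS^H,
\]
where the columns of $\ABS$ and $\AMS$ are steering vectors. Put $N=\max\{N_1,N_2\}\ge2$.

We take $\ABS$ and $\AMS$ to be square and invertible. This is already implied by the hypothesis of \cite[Theorem 1]{Li} that $Z^H\ABS$ and $\AMS^HF$ are i.i.d.\ Gaussian for the codebooks $Z$ and $F$, since a Gaussian vector almost surely lies outside any fixed proper subspace. That theorem guarantees exact recovery with high probability when
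\begin{equation}\label{old}
T\ge Cn^{5/4}L\log n,\qquad n\asymp pL\log(N/pL).
\end{equation}

Better bounds follow from general results on matrices of rank $r$ with $s$ nonzero rows and columns. The nested measurements of Bahmani and Romberg \cite{BR} and of Foucart \emph{et al.} \cite{FGJR} allow efficient recovery from $O(rs\log(N/s))$ samples. So does sparse power factorization under a peakiness condition \cite{LWB}. Here $r=L$ and $s=pL$, which gives $O(pL^2\log(N/pL))$. Liu and Venkataramanan \cite{LV} use $O(p^2L)$ samples for matrices with $p$-sparse singular vectors, and $O(p^2L/\log p)$ when the supports are disjoint. To our knowledge, $\min\{pL^2,p^2L\}$ is, up to logarithms, the best published order for efficient exact recovery in this model.

Smaller counts are known without an efficient global decoder. Generic rank-one measurements identify a matrix once their number exceeds the dimension of the model \cite{RSB}. Sums of sparse outer products are studied in \cite{FMN,Maly}, with injectivity-type results and local algorithms. The closest idea to ours is that of Sharan \emph{et al.} \cite{Sharan}, who factorize a compressed matrix before applying sparse recovery. For random supports and values, they show that $O((p+L)\log N)$ rows make the correct factorization the sparsest one. Their theorem does not give an algorithm for finding it.

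\section{Channel Model with Angular Spreads}\label{sec:channel}
We call $H$ a \emph{$(p,L)$-channel} if it has rank $L$ and
\begin{equation}\label{channel}
H_v=\sum_{l=1}^L\alpha_l\beta_l^T=UV^T,
\end{equation}
where the columns $\alpha_l$ of $U$ and $\beta_l$ of $V$ have at most $p\le\min\{N_1,N_2\}$ nonzero entries. This is the class in \cite[Theorem 1]{Li}. The supports are unknown and may overlap in any way, and the gains are arbitrary. Two special cases are of physical interest.

A channel is \emph{contiguous} if the support of each $\alpha_l$ and $\beta_l$ lies in a window of $p$ cyclically consecutive bins. This describes rays that gather around a mean angle.

A random channel (\ref{channel}) is \emph{$\kappa$-regular Rayleigh}, for $\kappa\ge1$, if the entries of $U$ and $V$ are independent centered circular Gaussians with deterministic variances such that, in each column, between $p/\kappa$ and $p$ variances are nonzero and these differ by a factor of at most $\kappa$. The supports and cluster powers are arbitrary and unknown. If $p\ge\kappa L$, the supports have distinct representatives, so the rank is almost surely $L$.

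Running times count exact arithmetic operations, comparisons and random draws. In Theorem \ref{thm:rayleigh}, a Hermitian eigendecomposition also counts as polynomially many operations. The letter $C$ denotes constants that depend only on their subscripts and may change between occurrences.

A \emph{random-phase} matrix has independent entries uniform on the unit circle. A nonzero polynomial in such entries is almost surely nonzero. Applying this to a minor gives the following fact.

\smallskip
(F) \emph{A random-phase matrix with $m$ rows is almost surely injective on any fixed subspace of dimension at most $m$.}

\section{Two-Stage Subspace Recovery Scheme}\label{sec:scheme}
\subsection{Proposed Scheme}
Draw random-phase matrices $Z_0$ and $F_0$ with $L$ columns each, and define
\begin{align*}
A_0&=Z_0^H\ABS,& P&=H_v\AMS^HF_0,\\
\Gamma&=V^T\AMS^HF_0,& Q&=H_v^HA_0^H.
\end{align*}
By (F), $\Gamma$ and $A_0U$ are almost surely invertible. Since $P=U\Gamma$ and $Q^H=A_0UV^T$, we obtain the skeleton identity (cf.\ \cite{GTZ})
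\begin{equation}\label{skeleton}
H_v=P(A_0P)^{-1}Q^H.
\end{equation}

Let $\Phi$ and $\Psi$ be matrices with $m$ rows. Pairing the combiners $Z^H=\Phi\ABS^{-1}$ with the columns of $F_0$ measures $\Phi P$. Pairing the beamformers $F^H=\Psi\AMS^{-1}$ with the columns of $Z_0$ measures $\Psi Q$, after conjugation. The training length is
\begin{equation}\label{count}
T=2mL.
\end{equation}
The matrix $Q=\overline V(A_0U)^H$ has the same form as $P$, so we describe only the recovery of $P$. The difficulty is that $P$ may have $pL$ nonzero rows, while we want $m\approx p$.

Write $S_l=\supp\alpha_l$ and $c_l=\Gamma^{-1}e_l$, so that $Pc_l=\alpha_l$. For a subspace $K\subseteq\C^L$, let $\supp(PK)=\bigcup_{c\in K}\supp(Pc)$. A list of subspaces is \emph{$k$-complete} if for every $l$ it contains some $K$ with
\begin{equation}\label{complete}
c_l\in K,\qquad |\supp(PK)|\le k.
\end{equation}
Such a list may contain useless subspaces, and it need not separate the clusters.

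The matrix $\Phi$ has three independent parts: a locator $\Phi_1$ that produces the list, a sparse recovery matrix $\Phi_2$, and one Gaussian check row $\phi^T$.

\begin{algorithm}
\caption{Two-Stage Subspace Recovery}\label{alg}
\begin{enumerate}
\item \emph{Sparse stage.} Compute a list of subspaces from $\Phi_1P$. For each vector $c$ in a basis of each subspace, decode $(\Phi_2P)c$ to a vector $x$. Keep $(c,x)$ if $\phi^Tx=(\phi^TP)c$. Solve the kept equations $Pc=x$ for $P$. Obtain $Q$ likewise.
\item \emph{Low-rank stage.} Compute $H_v$ from (\ref{skeleton}).
\end{enumerate}
\end{algorithm}

As in \cite[Theorem 1]{Li}, the beams in $Z$ and $F$ need not have constant modulus. However, every vector is a multiple of a sum of two vectors with unit-modulus entries \cite{ZMK}, and one beam in each of our pairs is already phase-only. The scheme can thus be run with phase shifters alone by doubling $T$.

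\subsection{Theoretical Results}
Throughout, $0<\epsilon<1$ and $0<\delta<1/2$. Our main result covers all channels considered in \cite[Theorem 1]{Li}.

\begin{theorem}\label{thm:main}
Algorithm \ref{alg} can be implemented so that it recovers any fixed $(p,L)$-channel exactly, with probability at least $1-\delta$, at either of the following costs.

(a) The training length is
\begin{equation}\label{main}
T\le(2+\epsilon)pL+C_\epsilon L\bigl(L+\log(1/\delta)\bigr),
\end{equation}
and decoding takes at most $2^{C_\epsilon L}(N/\delta)^{C_\epsilon}$ operations.

(b) For any chosen $\tau\ge2$,
\[
T\le CL\bigl(\tau p+L+\log(1/\delta)\bigr),
\]
and decoding takes at most $2^{CL/\tau}(\tau N/\delta)^C$ operations.
\end{theorem}

\begin{IEEEproof}
We use one lemma for each of $\Phi_2$ and $\Phi_1$. The first combines hashing with Prony's method in the manner of a concatenated code, and we claim no novelty for it.

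\begin{lemma}\label{lem:sparse}
For an integer $k\ge1$ and $\lambda\ge1$, there are a random matrix $\Phi_2$ with at most $(1+7\epsilon)k+C_\epsilon\lambda$ rows and a decoder using at most $(N+k+\lambda)^{C_\epsilon}$ operations that recover any fixed $k$-sparse vector with probability at least $1-e^{-\lambda}$.
\end{lemma}
\begin{IEEEproof}
The construction is given in Appendix \ref{app:sparse}.
\end{IEEEproof}

The second lemma guesses a set of measurements that miss a given cluster, as information set decoding \cite{Prange} guesses error-free positions. The number of measurements involved does not grow with $p$.

\begin{lemma}\label{lem:pool}
Let $k>p$ be an integer, $\rho=1-p/k$ and $0<\zeta<1/2$. Let $\Phi_1$ have
\[
m_1=\lceil32\rho^{-2}(L+\log(1/\zeta))\rceil
\]
rows and independent entries, each standard Gaussian with probability $1/k$ and zero otherwise. In one trial, select each row of $\Phi_1P$ independently with probability $1/2$ and list the common kernel of the selected rows. After
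\[
R=\lceil2e^{m_1p/k}\zeta^{-1}\log(1/\zeta)\rceil
\]
independent trials with the same $\Phi_1$, the list is $k$-complete with probability at least $1-4L\zeta$.
\end{lemma}
\begin{IEEEproof}
Fix $l$, and call a row $g_j^T$ of $\Phi_1$ \emph{clean} if it vanishes on $S_l$. Consider one trial. Starting from $K_0=\C^L$, put $K_j=K_{j-1}\cap\ker(g_j^TP)$ if row $j$ is clean and selected, and $K_j=K_{j-1}$ otherwise. Every $K_j$ contains $c_l$.

Condition on the first $j-1$ steps and suppose that $|\supp(PK_{j-1})|>k$. At least $k-p$ indices of this support lie outside $S_l$. Row $j$ is selected with probability $1/2$ and is clean with probability at least $\rho$. It is nonzero at one of those indices with probability at least $1-e^{-\rho}\ge\rho/2$. These three events are independent. When they all occur, $g_j^TPc$ is a nondegenerate Gaussian for some $c\in K_{j-1}$, so the dimension drops almost surely.

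The dimension can drop at most $L-1$ times. Stochastic domination and the Chernoff bound give
\[
\Pr\{|\supp(PK_{m_1})|>k\}\le\Pr\{\mathrm{Bin}(m_1,\tfrac{\rho^2}{4})<L\}\le\zeta,
\]
because the binomial mean is at least $8(L+\log(1/\zeta))$. By Markov's inequality, the conditional probability of this event given $\Phi_1$ is at most $1/2$, except for a set of $\Phi_1$ of probability $2\zeta$.

Let $d$ be the number of rows that are not clean. Since $\E2^d\le(1+p/k)^{m_1}$, we have $2^d\le e^{m_1p/k}/\zeta$ except with probability $\zeta$.

Fix $\Phi_1$ outside these two exceptional sets. A trial selects only clean rows with probability $2^{-d}$, independently of $K_{m_1}$, and in that case it lists $K_{m_1}$. Each trial therefore satisfies (\ref{complete}) with probability at least $2^{-d-1}$. All $R$ trials fail with probability at most $\exp(-R2^{-d-1})\le\zeta$. A union bound over $l$ proves the lemma.
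\end{IEEEproof}

Take $\zeta=\delta/(16L)$ and $\lambda=\log(4L^2/\delta)$. The list is $k$-complete except with probability $\delta/4$. Condition on $P$ and such a list, and choose one subspace satisfying (\ref{complete}) for each $l$. Their bases contain at most $L^2$ vectors $c$. These vectors span $\C^L$, and each $Pc$ is $k$-sparse. Since $\Phi_2$ is independent of them, all are decoded correctly except with probability $L^2e^{-\lambda}=\delta/4$.

The finitely many candidate pairs $(c,x)$ are independent of $\phi$. Almost surely, then, no pair with $x\ne Pc$ passes the check. Thus $P$ is recovered except with probability $\delta/2$. The same holds for $Q$, and (\ref{skeleton}) gives $H_v$.

For (a), apply Lemma \ref{lem:sparse} with $\epsilon'=\epsilon/30$ and take $k=\lceil(1+\epsilon')p\rceil$. Then $\rho\ge\epsilon'/2$ and
\[
m\le(1+15\epsilon')p+C_\epsilon(L+\log(1/\delta)),
\]
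so (\ref{count}) gives (\ref{main}). For (b), take $\epsilon'=1/2$ and $k=\lceil\tau p\rceil$. Then $\rho\ge1/2$ and $m_1p/k\le m_1/\tau$. In both cases the running time is that of $R$ kernel computations and at most $RL$ sparse decodings on each side, which gives the stated bounds.
\end{IEEEproof}

For Rayleigh gains the search can be replaced by a spectral computation. No randomness or separation of the supports is needed.

\begin{theorem}\label{thm:rayleigh}
If $p\ge C_{\epsilon,\kappa}L^{16}/\delta$, Algorithm \ref{alg} can be implemented with
\[
T\le(2+\epsilon)pL
\]
and at most $N^{C_{\epsilon,\kappa}}$ operations so that it recovers any $\kappa$-regular Rayleigh channel exactly with probability at least $1-\delta$. The probability is over the gains and the scheme.
\end{theorem}
\begin{IEEEproof}
Only the locator changes.
\begin{lemma}\label{lem:rayleigh}
For a $\kappa$-regular Rayleigh channel with $p\ge C_{\epsilon,\kappa}L^{16}/\delta$, there is a random $\Phi_1$ with at most $7\epsilon p$ rows such that a list computed from $\Phi_1P$ in polynomial time is $\lceil(1+6\epsilon)p\rceil$-complete with probability at least $1-\delta/4$.
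\end{lemma}
\begin{IEEEproof}
This is proved in Appendix \ref{app:rayleigh}.
\end{IEEEproof}
Use Lemmas \ref{lem:sparse} and \ref{lem:rayleigh} with $\epsilon'=\epsilon/126$ and $\lambda=\log(4L^2/\delta)$. Correctness follows as in Theorem \ref{thm:main}. For $C_{\epsilon,\kappa}$ large,
\[
m\le(1+62\epsilon')p+C_\epsilon\lambda\le(1+\epsilon/2)p,
\]
and (\ref{count}) gives the result.
\end{IEEEproof}

For contiguous channels no locator is needed. A subspace test in the spirit of MUSIC \cite{Schmidt} can be run on each window.

\begin{theorem}\label{thm:window}
Any fixed contiguous $(p,L)$-channel is recovered almost surely, in polynomial time, from $T=2pL+L^2$ pairs of random-phase beams.
\end{theorem}
\begin{IEEEproof}
Let $Z$ and $F$ be random-phase matrices with $p+L$ columns, whose first $L$ columns are $Z_0$ and $F_0$. Measure the first $L$ rows and the first $L$ columns of $Z^HHF$. These are $2pL+L^2$ entries, and they include $\Phi P$ for $\Phi=Z^H\ABS$.

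For a window $I$, let $\C^I$ denote the vectors supported on $I$. By (F), $\Phi$ is almost surely injective on $\operatorname{range}(U)+\C^I$ for all windows $I$. Hence the solutions $(c,x)\in\C^L\times\C^I$ of the linear system $(\Phi P)c=\Phi x$ are exactly the pairs with $Pc=x$. As $I$ varies, they include every $(c_l,\alpha_l)$, so they determine $P$. Recover $Q$ in the same way and apply (\ref{skeleton}).
\end{IEEEproof}

A standard dimension count shows that the leading constant in these three theorems is best possible.

\begin{theorem}\label{thm:lower}
Suppose $pL\le\min\{N_1,N_2\}$. Let $\alpha_l$ and $\beta_l$ have independent $\mathcal{CN}(0,1)$ entries on the $l$th block of $p$ consecutive bins and zeros elsewhere. Every measurable nonadaptive scheme with $T<2pL-L$ linear measurements recovers this channel with probability zero.
\end{theorem}
\begin{IEEEproof}
Rescale each pair of factors so that the first nonzero entry of $\beta_l$ is one. Up to a null set, the channels then correspond bijectively to parameters in $\C^d$, $d=L(2p-1)$, and the parameter has a density. Fix the randomness of the scheme. The measurements form a polynomial map $\C^d\to\C^T$. Outside a null set, its Jacobian has its maximal rank, which is less than $d$. By the constant rank theorem, in suitable local coordinates the map is independent of one coordinate. It is injective on the set where decoding succeeds, so that set is null by Fubini's theorem. Averaging over the scheme completes the proof.
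\end{IEEEproof}

\subsection{Discussions}
The channel in Theorem \ref{thm:lower} is contiguous and $1$-regular Rayleigh. For fixed $\delta$, $L=o(p)$ and $pL\le\min\{N_1,N_2\}$, the optimal training length is therefore $(2+o(1))pL$ in all three classes. Throughout the range $L<p$ advocated in \cite{Li}, bound (\ref{main}) is $O(pL)$. It saves a factor of order $p^{1/4}L^{5/4}$ over (\ref{old}) and a factor of order $L$ over nested sensing, as well as their logarithms. It does not depend on the number of antennas.

For arbitrary supports and gains, Theorem \ref{thm:main}(a) runs in polynomial time when $L=O(\log N)$. For every $L$, part (b) with $\tau=2+L/\log_2N$ and $\delta=(2pL)^{-3}$ runs in polynomial time with
\[
T=O\bigl(pL+L^2+pL^2/\log N\bigr).
\]
We do not obtain $O(pL)$ in polynomial time for all $L$ on this largest class. We have not optimized the constants or the exponent $16$. Theorems \ref{thm:main}--\ref{thm:window} concern exact data, as does \cite[Theorem 1]{Li}, and make no claim about numerical stability.

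\subsection{Extension to the Noisy Case}\label{sec:noise}
For contiguous channels, a convex program gives a robust guarantee that is linear in $L$ for all $L$. Assume that $\ABS$ and $\AMS$ are unitary, as for the DFT grid. Split the row and column indices into intervals with lengths between $p$ and $2p$. This divides a matrix $X$ into tiles. Let $\mathcal D(X)$ be the block diagonal matrix whose blocks are all these tiles.

A window meets at most two intervals, so $\operatorname{rank}\mathcal D(H_v)\le4L$ for a contiguous channel. In general, let $\operatorname{tail}(X)$ be the sum of all but the $4L$ largest singular values of $\mathcal D(X)$. Given a noise bound $\sigma$, we estimate $H_v$ by
\begin{equation}\label{convex}
\begin{split}
\min_X\quad&\|\mathcal D(X)\|_*\\
\text{s.t.}\quad&\sum_{t=1}^T|y(t)-z^H(t)\ABS X\AMS^Hf(t)|^2\le\sigma^2.
\end{split}
\end{equation}

\begin{theorem}\label{thm:noise}
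Let all $z(t)$ and $f(t)$ be independent random-phase vectors, and let $T\ge CL(p+\log N)$. With probability at least $1-e^{-T/C}$, the following holds simultaneously for all $H_v\in\C^{N_1\times N_2}$ and all $\|w\|_2\le\sigma$. Every solution $\hat H_v$ of (\ref{convex}) satisfies
\[
\|\hat H_v-H_v\|_F\le\frac{C\sigma}{\sqrt T}+\frac{\operatorname{tail}(H_v)}{2\sqrt L}.
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{app:noise}.
\end{IEEEproof}

The last term vanishes for contiguous $(p,L)$-channels and otherwise accounts for leakage. By Theorem \ref{thm:lower}, the order of $T$ is optimal when $p\ge\log N$. Roth \emph{et al.} \cite{Roth} obtained an analogous count for sparse collections of low-rank blocks under unstructured Gaussian measurements. Our proof uses Mendelson's small-ball method \cite{Tropp}, which was applied to rank-one measurements in \cite{KRT}.

\section{Conclusions}\label{sec:conclusion}
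Locating sparse subspaces before sparse recovery reduces the training length for clustered mmWave channels to essentially their number of free parameters when $L=o(p)$. Decoding takes polynomial time for logarithmically many arbitrary clusters, for polynomially many Rayleigh clusters, and for any number of contiguous clusters. We leave open whether $O(pL)$ measurements permit polynomial-time exact recovery for arbitrary gains, supports and $L$.

\appendices
\section{Proof of Lemma \ref{lem:sparse}}\label{app:sparse}
Prony's method recovers every $k_0$-sparse vector from its first $2k_0$ discrete Fourier coefficients with polynomially many operations \cite[Section 2.2]{FR}. If $2k_0$ exceeds the dimension, we measure all coordinates instead.

Put $b=\lceil\epsilon^{-3}\rceil$ and $b'=\lceil(1+\epsilon)b\rceil$. Assign the coordinates independently and uniformly to $\lceil k/b\rceil$ buckets. Give each bucket $b'+1$ Gaussian rows supported on it. Append the Prony rows for
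\[
k_0=\lceil2\epsilon k+(b'+1)^2\lambda/\epsilon\rceil.
\]
The number of rows is at most
\[
(k/b+1)((1+\epsilon)b+2)+2k_0\le(1+7\epsilon)k+C_\epsilon\lambda.
\]

Let $x$ be $k$-sparse. In each bucket, try every set $I$ of at most $b'$ coordinates and test whether the measurements lie in the span of the corresponding columns. If $I$ omits a nonzero coordinate of $x$ in that bucket, the test fails almost surely, because the omitted Gaussian column is independent of this proper subspace and of the other columns. Otherwise the columns are almost surely independent and give the correct values. Thus we decode exactly the buckets with at most $b'$ nonzero entries.

Let $Y$ count the nonzero entries in the remaining buckets. The number of other nonzero entries sharing a bucket with a given one has mean and variance at most $b$. By Chebyshev's inequality it reaches $b'$ with probability at most $1/(\epsilon^2b)\le\epsilon$. Hence $\E Y\le\epsilon k$. Reassigning one nonzero entry changes $Y$ by at most $b'+1$, and $k_0-\epsilon k\ge2(b'+1)\sqrt{k\lambda}$. McDiarmid's inequality gives $\Pr\{Y>k_0\}\le e^{-\lambda}$. When $Y\le k_0$, subtract the decoded part from the Prony measurements and recover the rest.

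\section{Proof of Lemma \ref{lem:rayleigh}}\label{app:rayleigh}
Finding $\Gamma$ from rows of $U\Gamma$ is a dictionary learning problem. The guarantees in \cite{SWW,SQW} assume random supports, and the algorithm of \cite{AV} uses a portion of samples with random supports. Here $\Gamma$ need not even be identifiable, since clusters may have identical variance profiles. We therefore group clusters with nearly equal supports. We use fourth moments after whitening, as in blind source separation \cite{CS}. The idea of diagonalizing a random approximately commuting matrix comes from numerical block diagonalization \cite{MM}.

Constants in this appendix depend only on $\epsilon$ and $\kappa$. Let $v_{il}$ be the variance of $U_{il}$. Absorbing a deterministic diagonal factor into $\Gamma$, assume $\sum_iv_{il}=p$ for every $l$. Each nonzero $v_{il}$ then lies in $[1/\kappa,\kappa^2]$, and $\Gamma$ is independent of $U$. Write $a_i^H$ for row $i$ of $U$, and put $S=\bigcup_lS_l$. Set
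\begin{gather*}
q=\frac\epsilon L,\quad n=qp,\quad q'=\frac{4L}{\epsilon p},\quad\gamma=\frac{\epsilon}{16L},\\
\eta^2=\frac{\gamma}{16\kappa},\quad r=\Bigl\lceil\log_2\frac{32L}{\delta}\Bigr\rceil,\quad\nu=\theta L^{-11/2}.
\end{gather*}
The small constant $\theta>0$ is chosen in Step 3. The constant in the hypothesis on $p$ is then taken sufficiently large.

\emph{Step 1: Sampling rows.}
Draw independent index sets $\mathcal R_0,\dots,\mathcal R_r$. Each index belongs independently to $\mathcal R_0$ with probability $q$ and to each other set with probability $q'$. Let $\mathcal R$ be their union. Our hypothesis gives $rq'\le q$, so $|\mathcal R\cap S|$ has mean and variance at most $2\epsilon p$. Except with probability $2/(\epsilon p)$,
\begin{equation}\label{sample}
|\mathcal R\cap S|\le3\epsilon p.
\end{equation}
Let $\Phi_1$ be the Prony matrix for sparsity $\lceil3\epsilon p\rceil$, with the columns outside $\mathcal R$ set to zero. It has at most $7\epsilon p$ rows. Under (\ref{sample}), $\Phi_1P$ reveals all rows of $P$ indexed by $\mathcal R$. We analyze a procedure that is given these rows, without conditioning on (\ref{sample}), and add the failure probability of (\ref{sample}) at the end.

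\emph{Step 2: Fourth moments.}
Define
\[
\Sigma=\frac1n\sum_{i\in\mathcal R_0}a_ia_i^H,\qquad
M_0=\frac1n\sum_{i\in\mathcal R_0}(a_ia_i^H)^{\otimes2}.
\]
Then $\E\Sigma=I$. By the Gaussian moment formula, $M=\E M_0$ satisfies
\begin{equation}\label{wick}
M(e_l\otimes e_j)=h_{lj}(e_l\otimes e_j+e_j\otimes e_l),
\end{equation}
where $h_{lj}=p^{-1}\sum_iv_{il}v_{ij}\le\kappa^2$. In particular $\|M\|_F\le2\kappa^2L$.

Put $s_i=\sum_lv_{il}$. We have $s_i\le\kappa^2L$ and $\sum_is_i=pL$. Minkowski's inequality gives $\E\|a_i\|^{2j}\le j!\,s_i^j$. By independence of the rows,
\begin{align*}
\E\|\Sigma-I\|_F^2&\le\frac{2q}{n^2}\sum_is_i^2\le\frac{2\kappa^2L^2}{n},\\
\E\|M_0-M\|_F^2&\le\frac{24q}{n^2}\sum_is_i^4\le\frac{24\kappa^6L^4}{n}.
\end{align*}
Except with probability $\delta/32$, the two norms are thus at most $CL/\sqrt{n\delta}$ and $CL^2/\sqrt{n\delta}$, respectively. Fix $\Gamma$, $\mathcal R_0$ and the rows in $\mathcal R_0$ so that these bounds hold.

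The procedure computes $W=(n^{-1}P_{\mathcal R_0}^HP_{\mathcal R_0})^{-1/2}$, the sampled rows $x_i^H$ of $PW$, and
\[
\hat M=\frac1n\sum_{i\in\mathcal R_0}(x_ix_i^H)^{\otimes2}.
\]
The matrix $\Omega=\Sigma^{1/2}\Gamma W$ is unitary. Replacing $W$ by $W\Omega^H$ replaces the random matrix $D$ in Step 3 by $\Omega D\Omega^H$ and its eigenvectors $b$ by $\Omega b$. The vectors $Wb$, which are the only output of that step, are unchanged. For the analysis we may therefore assume $\Gamma W=\Sigma^{-1/2}$. Then
\[
\hat M=(\Sigma^{-1/2})^{\otimes2}M_0(\Sigma^{-1/2})^{\otimes2},
\]
so $\|\hat M-M_0\|_F\le C\|\Sigma-I\|\,\|M_0\|_F\le CL^2/\sqrt{n\delta}$. Since $n\delta$ is at least a large constant times $L^{15}$,
\begin{equation}\label{approx}
\|\hat M-M\|_F\le\nu/4,\qquad\|\Sigma^{-1/2}-I\|\le\nu.
\end{equation}

\emph{Step 3: Approximate symmetries.}
On the real Euclidean space of Hermitian $L\times L$ matrices, with the Frobenius norm, define the commutator map
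\[
\mathcal C(D)=[D\otimes I+I\otimes D,\ M].
\]
Define $\hat{\mathcal C}$ in the same way with $\hat M$. By (\ref{approx}), $\|\hat{\mathcal C}(D)-\mathcal C(D)\|_F\le\nu\|D\|_F$.

By (\ref{wick}), $\mathcal C$ vanishes on diagonal matrices. For $l\ne j$, the entry of $\mathcal C(D)$ in row $(l,j)$ and column $(j,j)$ is $2D_{lj}(h_{jj}-h_{lj})$. Moreover,
\[
h_{jj}+h_{ll}-2h_{lj}=\frac1p\sum_i(v_{il}-v_{ij})^2\ge\frac{|S_l\triangle S_j|}{\kappa^2p}.
\]
Combining the entries for $(l,j)$ and $(j,l)$ gives
\begin{equation}\label{gap}
\|\mathcal C(D)\|_F^2\ge\sum_{l\ne j}|D_{lj}|^2\Bigl(\frac{|S_l\triangle S_j|}{\kappa^2p}\Bigr)^2.
\end{equation}

Let $\mathcal N$ be the span of the right singular vectors of $\hat{\mathcal C}$ with singular values at most $4\nu\sqrt L$. The procedure projects a standard Gaussian Hermitian matrix onto $\mathcal N$, obtaining $D$. It records $Wb$ for each $b$ in an orthonormal eigenbasis of $D$. It does this $r$ times independently.

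For the analysis, join $l$ and $j$ by an edge when $|S_l\triangle S_j|\le\gamma p/(2L)$, and fix a connected component $J$. Let $S_J^\cup$ and $S_J^\cap$ be the union and intersection of its supports. Every index of $S_J^\cup\setminus S_J^\cap$ lies in the symmetric difference along some edge of a spanning tree. Hence
\begin{equation}\label{core}
|S_J^\cup\setminus S_J^\cap|\le\gamma p/2.
\end{equation}

We show that one draw of $D$ has an eigenvector nearly supported on $J$ with probability at least $1/2$. This is trivial if $J^c$ is empty. Otherwise, since $\E\|D\|_F^2\le L^2$, we have $\|D\|_F\le2L$ with probability at least $3/4$. In that case $\|\mathcal C(D)\|_F\le10\nu L^{3/2}$, and (\ref{gap}) gives
\begin{equation}\label{off}
\|D_{J^cJ}\|\le\omega:=20\kappa^2\nu L^{5/2}/\gamma.
\end{equation}

Next, let $I_J$ be the diagonal projector onto $J$, and let $E_J$ be its projection onto $\mathcal N$. From $\|\hat{\mathcal C}(I_J)\|_F\le\nu\sqrt L$ we get $\|E_J-I_J\|_F\le1/4$. We can write
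\[
D=D'+gE_J/\sqrt{|J|},
\]
where $g$ is a standard real Gaussian independent of $D'$. By Weyl's inequalities, each difference $\lambda_{\max}(D_{JJ})-\lambda_j(D_{J^cJ^c})$ increases with $g$ at rate at least $(3/4-1/4)/\sqrt L$. It therefore lies in $[-\Delta,\Delta]$ with probability at most $2\Delta\sqrt L$. Take $\Delta=L^{-3/2}/8$. With probability at least $3/4$, all these differences exceed $\Delta$ in absolute value.

Suppose that this separation and (\ref{off}) both hold. We have
\[
\omega/\Delta=2560\,\kappa^2\theta\,\epsilon^{-1}L^{-1/2}\le1/2
\]
for small $\theta$. By Weyl's inequalities, $D$ has an eigenvalue $\mu$ within $\omega$ of $\lambda_{\max}(D_{JJ})$. Any corresponding unit eigenvector $b$ obeys
\[
(D_{J^cJ^c}-\mu I)b_{J^c}=-D_{J^cJ}b_J,
\]
so $\|b_{J^c}\|\le\omega/(\Delta-\omega)\le2\omega/\Delta$. Put $u=\Gamma Wb$. By (\ref{approx}), $\|u-b\|\le\nu$. Since $\eta^2=\epsilon/(256\kappa L)$, a sufficiently small $\theta=\theta(\epsilon,\kappa)$ ensures
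\begin{equation}\label{good}
\|u_J\|\ge1/2,\qquad\|u_{J^c}\|^2\le\epsilon\eta^2/2.
\end{equation}
Except with probability $L2^{-r}\le\delta/32$, the $r$ draws supply such a vector for every component. Fix one for each component.

\emph{Step 4: Approximate supports.}
For each recorded vector define
\[
\hat S_b=\mathcal R_0\cup\{i:|(PWb)_i|>\eta\}.
\]
Consider the vector fixed for $J$. We have $(PWb)_i=a_i^Hu$, and the rows outside $\mathcal R_0$ have not been used so far. For $i\notin\mathcal R_0$, these values are therefore independent circular Gaussians.

If $i\in S_J^\cap\setminus\mathcal R_0$, the variance is at least $1/(4\kappa)$ by (\ref{good}). Hence $i\notin\hat S_b$ with probability at most $4\kappa\eta^2=\gamma/4$. Outside $S_J^\cup\cup\mathcal R_0$, the variances sum to at most $p\|u_{J^c}\|^2$. The expected number of such indices in $\hat S_b$ is thus at most $\epsilon p/2$. By Chebyshev's inequality, the bounds
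\[
|S_J^\cap\setminus\hat S_b|\le\gamma p/2,\qquad
|\hat S_b\setminus(S_J^\cup\cup\mathcal R_0)|\le\epsilon p
\]
hold for all components except with probability $4L/(\gamma p)+2L/(\epsilon p)$. With (\ref{core}) they give
\begin{equation}\label{cover}
|S_l\setminus\hat S_b|\le\gamma p\quad(l\in J).
\end{equation}
If (\ref{sample}) also holds, they give $|\hat S_b\cap S|\le(1+5\epsilon)p$.

\emph{Step 5: Exact subspaces.}
For each recorded vector and each $j=1,\dots,r$, the procedure lists
\[
K=\{c:(Pc)_i=0\text{ for all }i\in\mathcal R_j\setminus\hat S_b\}.
\]
These $r^2L$ subspaces can be computed from the sampled rows. Fix $l\in J$ and the vector chosen for $J$, and condition on everything except $\mathcal R_1,\dots,\mathcal R_r$. By (\ref{cover}), $c_l\notin K$ with probability at most $q'\gamma p=1/4$.

To bound the support we use the sampling argument of Karger, Klein and Tarjan \cite{KKT}. Scan the indices outside $\hat S_b$ in order. Call an index \emph{live} if its row of $P$ is outside the span of the previously scanned rows belonging to $\mathcal R_j$. Given the past, a live index belongs to $\mathcal R_j$ with probability $q'$, and at most $L$ live indices can belong to $\mathcal R_j$. The expected number of live indices is thus at most $L/q'=\epsilon p/4$. With probability at least $3/4$ there are at most $\epsilon p$.

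Every scanned row that is not live vanishes on $K$. Hence, with probability at least $1/2$,
\[
c_l\in K,\qquad|\supp(PK)|\le|\hat S_b\cap S|+\epsilon p.
\]
Except with probability $L2^{-r}\le\delta/32$, this happens for every $l$ in at least one of the $r$ samples. Under (\ref{sample}), the list is then $\lceil(1+6\epsilon)p\rceil$-complete. The total failure probability is at most
\[
\frac{3\delta}{32}+\frac{4L}{\gamma p}+\frac{2L+2}{\epsilon p}\le\frac\delta4.
\]

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}
We use the following small-ball inequality \cite[Proposition 5.1]{Tropp}. Let $\varphi_1,\dots,\varphi_T$ be i.i.d.\ vectors in a real Euclidean space, and let $h=T^{-1/2}\sum_t\varepsilon_t\varphi_t$ with independent random signs $\varepsilon_t$. For a set $\mathcal E$ and $\xi,x>0$, with probability at least $1-e^{-x^2/2}$,
\begin{equation}\label{smallball}
\inf_{E\in\mathcal E}\Bigl(\sum_t\langle\varphi_t,E\rangle^2\Bigr)^{1/2}\ge\xi\sqrt T\,\mathcal Q-2\mathcal W-\xi x.
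\end{equation}
Here $\mathcal Q=\inf_{E\in\mathcal E}\Pr\{|\langle\varphi_1,E\rangle|\ge2\xi\}$ and $\mathcal W=\E\sup_{E\in\mathcal E}\langle h,E\rangle$.

Put $s=4L$ and $\xi=1/4$. Use the real Frobenius inner product, and take
\begin{align*}
\varphi_t&=\ABS^Hz(t)f^H(t)\AMS,\\
\mathcal E&=\{E:\|E\|_F=1,\ \|\mathcal D(E)\|_*\le4\sqrt s\}.
\end{align*}

For $E\in\mathcal E$, let $G=\ABS E\AMS^H$. The variable $z^HGf$ is circularly symmetric with second moment one. A random-phase vector satisfies $\E|z^Hv|^4\le2\|v\|^4$. Applying this twice, with the Cauchy--Schwarz inequality, gives
\[
\E|z^HGf|^4\le2\E\|Gf\|^4\le4.
\]
The real part of $z^HGf$ therefore has second moment $1/2$ and fourth moment at most $4$. The Paley--Zygmund inequality yields $\mathcal Q\ge1/64$.

By duality, $\mathcal W\le4\sqrt s\,\E\|\mathcal D(h)\|$, and $\|\mathcal D(h)\|$ is the largest operator norm of a tile of $h$. For fixed unit vectors $u$ and $v$, the variable $u^H\varphi_tv$ is a product of two subgaussian variables whose subgaussian norms are bounded by an absolute constant. Bernstein's inequality gives
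\[
\Pr\{|u^Hhv|>C(\sqrt x+x/\sqrt T)\}\le4e^{-x}.
\]
There are at most $N^2$ tiles. The two unit spheres associated with each tile have $1/4$-nets with at most $9^{4p}$ points each. A union bound and integration give $\E\|\mathcal D(h)\|\le C\sqrt{p+\log N}$ whenever $T\ge p+\log N$. Our hypothesis on $T$ thus ensures $\mathcal W\le\sqrt T/2048$. With $x=\sqrt T/256$, the right side of (\ref{smallball}) is at least $\sqrt T/512$.

On this event, let $E=\hat H_v-H_v$. The measurements of $E$ have norm at most $2\sigma$. Let $\lambda_j$ and $\mu_j$ be the singular values of $\mathcal D(H_v)$ and $\mathcal D(E)$, in decreasing order. Optimality and Mirsky's singular value inequality give
\[
\sum_j\lambda_j\ge\|\mathcal D(H_v+E)\|_*\ge\sum_j|\lambda_j-\mu_j|.
\]
Splitting the last sum at $j=s$ yields $\sum_{j>s}\mu_j\le\sum_{j\le s}\mu_j+2\operatorname{tail}(H_v)$. Therefore
\[
\|\mathcal D(E)\|_*\le2\sqrt s\,\|E\|_F+2\operatorname{tail}(H_v).
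\]
Either $\|E\|_F\le\operatorname{tail}(H_v)/\sqrt s$, or $E/\|E\|_F\in\mathcal E$ and then $\|E\|_F\le1024\,\sigma/\sqrt T$. Both cases give the stated bound.

\begin{thebibliography}{99}
\bibitem{Li} X. Li, J. Fang, H. Li, and P. Wang, ``Millimeter wave channel estimation via exploiting joint sparse and low-rank structures,'' arXiv:1705.02455, 2017.
\bibitem{BR} S. Bahmani and J. Romberg, ``Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements,'' arXiv:1506.08159, 2015.
\bibitem{FGJR} S. Foucart, R. Gribonval, L. Jacques, and H. Rauhut, ``Jointly low-rank and bisparse recovery: Questions and partial answers,'' arXiv:1902.04731, 2019.
\bibitem{LWB} K. Lee, Y. Wu, and Y. Bresler, ``Near optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization,'' arXiv:1312.0525, 2013.
\bibitem{LV} X. Liu and R. Venkataramanan, ``Sketching sparse low-rank matrices with near-optimal sample- and time-complexity using message passing,'' arXiv:2205.06228, 2022.
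\bibitem{RSB} E. Riegler, D. Stotz, and H. B\"olcskei, ``Information-theoretic limits of matrix completion,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{FMN} M. Fornasier, J. Maly, and V. Naumova, ``Robust recovery of low-rank matrices with non-orthogonal sparse decomposition from incomplete measurements,'' arXiv:1801.06240, 2018.
\bibitem{Maly} J. Maly, ``Robust sensing of low-rank matrices with non-orthogonal sparse decomposition,'' arXiv:2103.05523, 2021.
\bibitem{Sharan} V. Sharan, K. S. Tai, P. Bailis, and G. Valiant, ``Compressed factorization: Fast and accurate low-rank factorization of compressively-sensed data,'' arXiv:1706.08146, 2017.
\bibitem{GTZ} S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, ``A theory of pseudoskeleton approximations,'' \emph{Linear Algebra Appl.}, vol. 261, 1997.
\bibitem{ZMK} X. Zhang, A. F. Molisch, and S.-Y. Kung, ``Variable-phase-shift-based RF-baseband codesign for MIMO antenna selection,'' \emph{IEEE Trans. Signal Process.}, vol. 53, 2005.
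\bibitem{Prange} E. Prange, ``The use of information sets in decoding cyclic codes,'' \emph{IRE Trans. Inf. Theory}, vol. 8, 1962.
\bibitem{Schmidt} R. O. Schmidt, ``Multiple emitter location and signal parameter estimation,'' \emph{IEEE Trans. Antennas Propag.}, vol. 34, 1986.
\bibitem{Roth} I. Roth, J. Wilkens, D. Hangleiter, and J. Eisert, ``Semi-device-dependent blind quantum tomography,'' arXiv:2006.03069, 2020.
\bibitem{Tropp} J. A. Tropp, ``Convex recovery of a structured signal from independent random linear measurements,'' in \emph{Sampling Theory, a Renaissance}. Birkh\"auser, 2015.
\bibitem{KRT} R. Kueng, H. Rauhut, and U. Terstiege, ``Low rank matrix recovery from rank one measurements,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 42, 2017.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{SWW} D. A. Spielman, H. Wang, and J. Wright, ``Exact recovery of sparsely-used dictionaries,'' arXiv:1206.5882, 2012.
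\bibitem{SQW} J. Sun, Q. Qu, and J. Wright, ``Complete dictionary recovery over the sphere,'' arXiv:1504.06785, 2015.
\bibitem{AV} P. Awasthi and A. Vijayaraghavan, ``Towards learning sparsely used dictionaries with arbitrary supports,'' arXiv:1804.08603, 2018.
\bibitem{CS} J.-F. Cardoso and A. Souloumiac, ``Blind beamforming for non-Gaussian signals,'' \emph{IEE Proc. F}, vol. 140, 1993.
\bibitem{MM} T. Maehara and K. Murota, ``Algorithm for error-controlled simultaneous block-diagonalization of matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 32, 2011.
\bibitem{KKT} D. R. Karger, P. N. Klein, and R. E. Tarjan, ``A randomized linear-time algorithm to find minimum spanning trees,'' \emph{J. ACM}, vol. 42, 1995.
\end{thebibliography}

\end{document}
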